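\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Near-Optimal Query Complexity of Black-Box Poisoning\\ for General Tampering Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of measure exposes every learner to data poisoning. If a failure has probability $\eps$ on $n$ independent examples, then replacing $O(\sqrt{n\log(1/\eps)})$ of them usually forces it. Efficient attacks are known when the cost of replacing each example is fixed in advance. Talagrand's convex distance inequality allows the costs to depend on the whole sample, but it has lacked an algorithmic version. The number of black-box queries that an attack needs has been unknown even for unit costs. We resolve both questions. We give an online attack that attains Talagrand's bound up to an absolute constant, without knowing the costs, and whose output has exactly the law of a clean sample conditioned on failure. We then show that the query complexity of an attack allowed $k$ replacements is $n^2/(\eps k^2)$ up to logarithmic factors. In particular, $\widetilde\Theta(n/\eps)$ queries are necessary and sufficient to attain Talagrand's bound with constant probability.
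\end{abstract}

\section{Introduction}

A poisoning attack edits a few training examples so that the trained model misbehaves. For independent examples, the existence of such edits is a geometric fact. The training sets on which the learner fails form a subset $A$ of a product space, and if $A$ has probability $\eps$, then most samples lie within Hamming distance $O(\sqrt{n\log(1/\eps)})$ of it. The same argument yields adversarial test inputs when the features are independent \citep{MDM19}.

This would matter little if the edits were hard to find. \citet{MM19} and \citet{EMM20} showed that they can be found in polynomial time, using only samples from the data distribution and membership queries to $A$. This property is called \emph{computational concentration of measure}. In poisoning, one membership query is one training run. At test time, it is one call to a classifier that returns only a label.

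\subsection{Motivation}

Two basic questions about computational concentration remain.

The first concerns the cost model. How costly it is to alter an example often depends on the rest of the data. A defender may, for instance, inspect the support vectors or the most influential records. The convex distance inequality of \citet{Tal95} covers every such cost rule and gives a bound with no dependence on $n$. \emph{Can this inequality be made algorithmic?}

An attack that is optimal for fixed costs need not suffice. Take the uniform measure on $\{\pm1\}^n$ and $A=\{x:\sum_i x_i\ge0\}$. Consider any attack whose output is a function of its input, and charge one unit for exactly the coordinates that it changes. With constant probability, the total charge exceeds Talagrand's bound by a factor of order at least $n^{1/4}$. A successful attack must therefore spread its changes at random for almost every fixed input.

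The second question concerns efficiency. Known attacks use $\mathrm{poly}(n/\eps)$ queries, and known lower bounds apply to restricted algorithms, such as non-adaptive ones \citep{EMM20}. For general algorithms we are aware of no lower bound beyond the trivial $\Omega(1/\eps)$. \emph{How many queries does an attack need?}

\subsection{Our Contributions}

We prove three results for arbitrary product measures and arbitrary sets $A$.
\begin{itemize}
\item An online algorithm attains the convex distance inequality, including its sub-Gaussian tail, with at most $3n^{3/2}/\eps$ expected queries. It knows neither the costs nor $\eps$, and it samples exactly from the conditional law on $A$ (Theorem~\ref{thm:main}).
\item An offline algorithm attains the same order of cost, with any fixed success probability, using $O(n\log(e/\eps)/\eps)$ queries (Theorem~\ref{thm:offline}).
\item For budgets $k$ from order $\sqrt{n\log(e/\eps)}$ up to a constant fraction of $n$, the query complexity is $n^2/(\eps k^2)$ up to logarithmic factors. The lower bound holds for all adaptive randomized algorithms (Theorem~\ref{thm:tradeoff}).
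\end{itemize}

\paragraph{Comparison with prior works.}
The closest result is that of \citet{EMM20}. Their attack succeeds with probability $1-\delta$, changes $O(\sqrt{n\log(1/(\eps\delta))})$ coordinates, and runs in time polynomial in $n$, $1/\eps$ and $1/\delta$. It extends to weighted Hamming distance with fixed weights given to the algorithm. \citet{BEMN25} implement coordinatewise transport from product measures and obtain computational concentration for the Gaussian measure. The inequality of Talagrand that they make algorithmic is the Gaussian transportation inequality, which is a different statement. To our knowledge, neither work treats sample-dependent costs or determines the query complexity.

Several of our tools have earlier sources. Proofs of convex distance bounds by coordinatewise coupling are due to \citet{Mar96} and \citet{Dem97}. Those couplings use exact conditional probabilities, which an oracle does not supply. Our online algorithm uses the generalized Barker acceptance rule \citep{AVLR23}, which, like Barker's rule \citep{GLR17}, can be simulated from coin flips. Our offline algorithm uses an entropy argument for random blocks of coordinates that is known from parallel sampling and masked diffusion \citep{AGR24,CCL25,LZ25}.

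\paragraph{Organization.}
Section~\ref{sec:background} describes the model and Talagrand's inequality. Section~\ref{sec:main} states the results and proves Theorem~\ref{thm:main} from two lemmas and one claim. Section~\ref{sec:analysis} supplies all remaining proofs, and Section~\ref{sec:discussion} lists what is left open.

\section{Background}
\label{sec:background}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$.

\subsection{Black-box tampering}

Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a probability measure on a product $\Omega$ of standard Borel spaces. Let $A\subseteq\Omega$ be measurable with $\mu(A)\ge\eps>0$, and put
\[
\nu=\mu(\cdot\mid A),\qquad L=\log(e/\eps).
\]
An attack receives $X\sim\mu$ and seeks a nearby $Y\in A$. It may sample from each $\mu_i$ and ask whether a point belongs to $A$. It is \emph{online} if it outputs $Y_i$ before seeing $X_{i+1}$. We count membership queries. Our algorithms perform $O(n)$ further sampling and arithmetic operations per query.

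For a prefix $y_{\le i}$, define
\[
h_i(y_{\le i})=\Prob_{Z\sim\mu}\big((y_{\le i},Z_{>i})\in A\big).
\]
Thus $h_0=\mu(A)$ and $h_n=\one_A$. To \emph{test} a prefix means to append a fresh random suffix and query the resulting point. The test succeeds with probability $h_i(y_{\le i})$.

\subsection{Convex distance}

A \emph{cost rule} is any measurable map $w:\Omega\to[0,\infty)^n$. The cost of turning $x$ into $y$ is
\[
d_w(x,y)=\sum_{i=1}^n w_i(x)\one\{x_i\ne y_i\}.
\]
The convex distance $d_{\mathsf T}(x,A)$ is the supremum of $\inf_{y\in A}d_w(x,y)$ over cost rules with $\|w(x)\|\le1$. By the minimax theorem, it is also the least Euclidean norm of the vector $(\Prob(Y_i\ne x_i))_{i\le n}$ over random points $Y\in A$.

\begin{lemma}[\citealp{Tal95}]\label{lem:talagrand}
If $X\sim\mu$, then $\E\exp(d_{\mathsf T}(X,A)^2/4)\le1/\eps$.
\end{lemma}

Hence, with probability $1-\delta$, some point of $A$ can be reached at cost $2\|w(X)\|\sqrt{\log(1/(\eps\delta))}$. Hamming balls with unit costs show that this order is optimal. Lemma~\ref{lem:talagrand} is our benchmark, and our proofs do not use it.

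\section{Main results}
\label{sec:main}

Set $r=\lfloor\sqrt n\rfloor+1$. For $i=1,\dots,n$, the online attack performs two steps.
\begin{enumerate}
\item \emph{Challenger.} Draw $Z_{\ge i}\sim\mu_i\otimes\cdots\otimes\mu_n$ repeatedly until $(Y_{<i},Z_{\ge i})\in A$. Set $C_i=Z_i$.
\item \emph{Duel.} Start a counter at $1$. Repeatedly use a fair coin to choose between $(Y_{<i},C_i)$ and $(Y_{<i},X_i)$, and test the chosen prefix. A success for $C_i$ raises the counter by one, and a success for $X_i$ lowers it by one. Output $Y_i=X_i$ if the counter reaches $0$, and $Y_i=C_i$ if it reaches $r$.
\end{enumerate}

\begin{theorem}\label{thm:main}
On every input, this algorithm almost surely halts with $Y\in A$. If $X\sim\mu$, the following statements hold.
\begin{enumerate}
\item[(a)] The law of $Y$ is exactly $\nu$, and the expected number of queries is at most $3n^{3/2}/\eps$.
\item[(b)] The vector $v(x)=(\Prob(Y_i\ne x_i\mid X=x))_{i\le n}$ satisfies
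\[
\E\exp\Big(\tfrac1{17}\big(\|v(X)\|-1\big)_+^2\Big)\le\eps^{-1/2}.
\]
\item[(c)] For every cost rule $w$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
d_w(X,Y)\le\|w(X)\|\Big(1+5\sqrt{\log\tfrac{2}{\eps\delta}}\Big).
\]
\end{enumerate}
\end{theorem}

Since $d_{\mathsf T}(x,A)\le\|v(x)\|$, part (b) is the convex distance inequality up to constants, with the algorithm's own output as the witness. Part (c) concerns a single run. The cost of coordinate $i$ may depend on coordinates that the algorithm has not yet seen when it outputs $Y_i$.

The proof rests on the following property of reciprocal posterior probabilities. \citet{LJ25} prove a version for reverse diffusions and use the reciprocal as a potential to measure the effect of guidance. \citet{LL16} prove a version for Thompson sampling. We need a form that allows the posterior to vanish, and prove it in Section~\ref{sec:proof-reciprocal}.

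\begin{lemma}\label{lem:reciprocal}
Let $E$ be an event of positive probability, let $(\mathcal F_i)$ be a filtration, and put $H_i=\Prob(E\mid\mathcal F_i)$. Under $\Prob(\cdot\mid E)$, the process $1/H_i$ is a finite supermartingale, and $\E[1/H_i\mid E]\le1/\Prob(E)$.
\end{lemma}

The second lemma, proved in Section~\ref{sec:proof-duel}, describes one duel. Define
\[
\rho(t)=\frac1{1+t+\cdots+t^{r-1}},\qquad\alpha(t)=1-\rho(t)\qquad(t\ge0).
\]

\begin{lemma}\label{lem:duel}
Suppose that tests of the challenger and of the input succeed with probabilities $u>0$ and $tu$, respectively. Then the challenger wins with probability $\rho(t)$, and the duel uses at most $2(r-1)/u$ expected queries. Moreover, $\alpha(0)=0$, $\alpha(t)=t\,\alpha(1/t)$ for $t>0$, and
\begin{equation}\label{eq:rho}
\rho(t)\le(1-t)_++1/r.
\end{equation}
\end{lemma}

The reciprocal $1/h_i$ plays two roles in the argument. It is the mean waiting time for a successful test, so Lemma~\ref{lem:reciprocal} bounds the running time even though $h_i$ can be very small on individual paths. Its square root also decreases in expectation whenever the next coordinate affects membership in $A$. We show that this decrease pays for the \emph{square} of the first term in \eqref{eq:rho}. That gives a Euclidean bound on the replacement probabilities, which handles all cost rules at once.

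\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $h_{i-1}(Y_{<i})>0$, as holds for $i=1$. Almost surely, a challenger with $h_i(Y_{<i},C_i)>0$ is found and the duel ends. Since $\alpha(0)=0$, the winner satisfies $h_i(Y_{\le i})>0$. By induction, $Y\in A$.

Now let $X\sim\mu$, and condition on the first $i-1$ steps. Put
\[
G(a)=\frac{h_i(Y_{<i},a)}{h_{i-1}(Y_{<i})},\qquad t_i=\frac{G(X_i)}{G(C_i)},\qquad q_i=(1-t_i)_+.
\]
Then $\int G\,d\mu_i=1$, and $X_i\sim\mu_i$ and $C_i\sim G\mu_i$ are independent. Let $F(a,x)=G(a)\,\alpha(G(x)/G(a))$, with $F(a,x)=0$ when $G(a)=0$. Lemma~\ref{lem:duel} shows that $F$ is symmetric. The density of $Y_i$ at $y$ with respect to $\mu_i$ is therefore
\[
\int F(a,y)\,\mu_i(da)+G(y)-\int F(y,x)\,\mu_i(dx)=G(y).
\]
Thus $Y\sim\nu$, and $(Y_{<i},C_i)$ has the law of the first $i$ coordinates under $\nu$. By Lemmas~\ref{lem:reciprocal} and~\ref{lem:duel}, the expected number of queries in step $i$ is at most
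\[
\E\frac1{h_{i-1}(Y_{<i})}+\E\frac{2(r-1)}{h_i(Y_{<i},C_i)}\le\frac{2r-1}{\eps}\le\frac{3\sqrt n}{\eps}.
\]
This proves (a).

We claim that, conditionally on the first $i-1$ steps,
\begin{equation}\label{eq:claim}
\E\Big[\Big(1+\frac{q_i^2}{16}\Big)G(Y_i)^{-1/2}\Big]\le1.
\end{equation}
The proof is in Section~\ref{sec:proof-claim}. It follows that $h_i(Y_{\le i})^{-1/2}\prod_{j\le i}(1+q_j^2/16)$ is a supermartingale. We have $h_n(Y)=1$, and $\log(1+z/16)\ge z/17$ for $z\in[0,1]$. Hence
\begin{equation}\label{eq:mgf}
\E\exp(\|q\|^2/17)\le\eps^{-1/2}.
\end{equation}
By \eqref{eq:rho}, $v_i(X)\le\E[q_i\mid X]+1/r$. Since $r\ge\sqrt n$, this gives $\|v(X)\|\le\E[\|q\|\mid X]+1$. Jensen's inequality and \eqref{eq:mgf} prove (b).

For (c), condition on all of $X$, which fixes $w=w(X)$. Let $I_i$ indicate that the challenger wins duel $i$. Given everything before that duel, $I_i$ has mean $\rho(t_i)$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
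\[
d_w(X,Y)\le\sum_iw_iI_i\le\sum_iw_i\rho(t_i)+\|w\|\sqrt{\tfrac12\log\tfrac2\delta}
\le\|w\|\Big(\|q\|+1+\sqrt{\tfrac12\log\tfrac2\delta}\Big).
\]
By \eqref{eq:mgf}, $\|q\|^2\le17\log(2/(\eps\delta))$ with probability at least $1-\delta/2$. Since $\sqrt{17}+\sqrt{1/2}<5$, part (c) follows.
\end{proof}

\subsection{Query complexity}

The online attack spends fresh queries on every coordinate. An attack that may choose the order of the coordinates can share its queries among many of them.

\begin{theorem}\label{thm:offline}
There are an absolute constant $C$ and an algorithm, given $\eps$ and $\delta\in(0,1)$, that makes at most $CnL/(\eps\delta^5)$ queries and has the following property. For every cost rule $w$, with probability at least $1-\delta$,
\[
Y\in A\qquad\text{and}\qquad d_w(X,Y)\le C\|w(X)\|\sqrt{L/\delta}.
\]
The algorithm does not depend on $w$.
\end{theorem}

Let $Q(n,\eps,k)$ be the least query budget with which some algorithm, for every product measure $\mu$ and every $A$ with $\mu(A)\ge\eps$, finds a point of $A$ within Hamming distance $k$ of $X$ with probability at least $2/3$.

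\begin{theorem}\label{thm:tradeoff}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $C\sqrt{nL}\le k\le n$, then $Q(n,\eps,k)\le C\,\dfrac{n^2L^2}{\eps k^2}$.
\item[(b)] If $1\le k\le cn$ and $2^{-n/2}\le\eps\le1/20$, then $Q(n,\eps,k)\ge c\,\dfrac{n^2}{\eps k^2\log^2(en/k)}$. This holds even for the uniform measure on $\{\pm1\}^n$.
\end{enumerate}
\end{theorem}

Take unit costs and $k$ of order $\sqrt{nL}$ in the range of part (b). Any algorithm with the cost guarantee of Theorem~\ref{thm:offline} then needs $\Omega(n/(\eps L\log^2n))$ queries. So for fixed $\delta\le1/3$, that theorem is optimal up to logarithmic factors.

\subsection{Examples}

\paragraph{Poisoning under an audit.}
Let $A$ be the set of training samples on which a deterministic learner fails. Suppose that an auditor selects $s$ positions by an arbitrary rule applied to the clean sample. Theorem~\ref{thm:main}(c) shows that, with probability $1-\delta$, only $O(\sqrt{s\log(2/(\eps\delta))})$ of these positions are altered. Since $Y\sim\nu$, a detector that sees only $Y$ and has false alarm probability $a$ on clean data fires with probability at most $a/\eps$.

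\paragraph{Euclidean perturbations.}
Suppose that $\Omega\subseteq[0,1]^n$, and let $\overline Y$ be the average of $n$ independent runs of the online attack on $x$. Coordinate $i$ of $\overline Y-x$ has mean at most $v_i(x)$ in absolute value and variance at most $1/(4n)$. Hence $\E\|\overline Y-x\|^2\le\|v(x)\|^2+1/4$. For a typical $x$, this gives an explicit point of the convex hull of $A$ at Euclidean distance $O(\sqrt L)$, in every dimension.

\section{Analysis}
\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:reciprocal}}
\label{sec:proof-reciprocal}

We have $\Prob(E\cap\{H_j=0\})=\E[H_j\one\{H_j=0\}]=0$. For $S\in\mathcal F_i$ and $j\ge i$, conditioning on $\mathcal F_j$ gives
\[
\E\big[\one_{E\cap S}/H_j\big]=\Prob(S\cap\{H_j>0\}).
\]
A nonnegative martingale stays at zero once it reaches zero, so the right side is nonincreasing in $j$. This is the supermartingale property. Taking $S$ to be the whole space and dividing by $\Prob(E)$ gives the stated bound. \qed

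\subsection{Proof of Lemma~\ref{lem:duel}}
\label{sec:proof-duel}

Each query moves the counter up with probability $u/2$ and down with probability $tu/2$. The gambler's ruin formula gives the winning probability $\rho(t)$. If $t=1$, the counter makes $r-1$ moves on average, and each move takes $1/u$ queries on average. If $t\ne1$, Wald's identity shows that the expected number of queries is
\[
\frac2u\cdot\frac{r\rho(t)-1}{1-t}
=\frac2u\sum_{j=1}^{r-1}\frac{1+t+\cdots+t^{j-1}}{1+t+\cdots+t^{r-1}}\le\frac{2(r-1)}u.
\]
The identities for $\alpha$ follow from $\alpha(t)=(t+\cdots+t^{r-1})\rho(t)$. If $t\ge1$, then $\rho(t)\le1/r$. If $t<1$, then $\rho(t)-(1-t)=t^r\rho(t)\le1/r$. \qed

\subsection{Proof of Claim~\eqref{eq:claim}}
\label{sec:proof-claim}

Since $Y_i\sim G\mu_i$ and $\int G\,d\mu_i=1$,
\begin{equation}\label{eq:hellinger}
\E\,G(Y_i)^{-1/2}=\int\sqrt G\,d\mu_i=1-\frac12\int(1-\sqrt G)^2\,d\mu_i.
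\end{equation}
The variable $q_i$ vanishes unless $(C_i,X_i)$ lies in $R=\{(a,x):G(a)>G(x)\}$. For $(a,x)\in R$, write $G(a)=p^2$ and $G(x)=p^2s^2$, with $p>0$ and $0\le s<1$. Lemma~\ref{lem:duel} gives $\alpha(s^2)\le s^2$. Therefore
\[
G(a)\,\E\big[G(Y_i)^{-1/2}\mid C_i=a,X_i=x\big]
=p\Big(1-\alpha(s^2)+\frac{\alpha(s^2)}s\Big)\le p(1+s-s^2),
\]
where the fraction is read as zero when $s=0$. Also $q_i^2=(1-s)^2(1+s)^2$, and
\[
4-(1+s)^2(1+s-s^2)=(1-s)^2(s^2+3s+3)\ge0.
\]
Combining these facts gives
\begin{equation}\label{eq:excess}
\E\Big[\frac{q_i^2}{16}G(Y_i)^{-1/2}\Big]\le\iint_R\frac{p(1-s)^2}4\,\mu_i(da)\,\mu_i(dx).
\end{equation}
By the arithmetic--geometric mean inequality,
\begin{align*}
\frac{(1-p)^2+(1-ps)^2}{2p}&=\frac1p+\frac{p(1+s^2)}2-(1+s)\\
&\ge\sqrt{2(1+s^2)}-(1+s)=\frac{(1-s)^2}{\sqrt{2(1+s^2)}+1+s}\ge\frac{(1-s)^2}4.
\end{align*}
So the integrand in \eqref{eq:excess} is at most $\frac12[(1-\sqrt{G(a)})^2+(1-\sqrt{G(x)})^2]$. This function is symmetric in $(a,x)$, and $R$ is disjoint from its mirror image. Its integral over $R$ is therefore at most $\frac12\int(1-\sqrt G)^2d\mu_i$. Adding \eqref{eq:hellinger} proves the claim. \qed

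\subsection{Proof of Theorem~\ref{thm:offline}}

Put $\eta=\delta/10$ and $\theta=\eta^2/L$. We first describe the algorithm without a query cap.

\paragraph{Reduction to a cube.}
Draw $X'\sim\nu$ by rejection sampling, and draw $Z$ uniformly from $\{\pm1\}^n$. Define $\omega_i(Z_i)=X_i'$ and $\omega_i(-Z_i)=X_i$. For $z\in\{\pm1\}^n$, let $\omega(z)=(\omega_i(z_i))_{i\le n}$, and put
\[
B=\{z:\omega(z)\in A\},\qquad\beta=|B|/2^n.
\]
A query to $B$ is one query to $A$. Since $X=\omega(-Z)$, we seek $Z'\in B$ close to $-Z$, and we output $Y=\omega(Z')$.

If $X'$ were drawn from $\mu$, then $Z$ would be uniform and independent of $\omega$. The actual experiment is that one conditioned on the event $\{Z\in B\}$, which has probability $\mu(A)$. Hence, given $\omega$, the point $Z$ is uniform on $B$. Lemma~\ref{lem:reciprocal} gives $\E[1/\beta]\le1/\eps$, and so $\E\log(1/\beta)\le L$.

Draw an independent uniform permutation of the coordinates. From now on, subscripts refer to this order, and $\mathcal G$ denotes $\omega$ together with the permutation.

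\paragraph{A block predictor.}
Split the positions into consecutive blocks. When $a$ positions have been used and $m=n-a$ remain, the next block has length $l$ and sample size $N$, where
\[
l=1+\lfloor\theta(m-1)\rfloor\ge\theta m/2,\qquad N=\lceil\sqrt{nm}/\eta^2\rceil.
\]
Write $N(j)$ for the sample size of the block containing $j$. In that block $m\ge n-j+1$, and $\sum_{j\le n}(n-j+1)^{-1/2}\le2\sqrt n$. Therefore
\begin{equation}\label{eq:sizes}
\sum_{j=1}^n\frac1{N(j)}\le2\eta^2,\qquad
\sum_{\rm blocks}N\le\frac{2\sqrt n}{\eta^2}\sum_{\rm blocks}\frac{2l}{\theta\sqrt m}\le\frac{8nL}{\eta^4}.
\end{equation}

The \emph{predictor} reads a string $z\in\{\pm1\}^n$ in order. At the start of each block, it draws $N$ independent uniform points of $B$ with prefix $z_{\le a}$, by rejection sampling. For each $j$ in the block, it sets
\[
b_j=\frac{\text{sum of the $j$th coordinates of these points}}{N+2},\qquad p_j(\pm1)=\frac{1\pm b_j}2.
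\]
If the prefix has no completion in $B$, we count infinitely many queries and set $b_j=0$. In all cases $|b_j|<1$.

A \emph{record} consists of $\mathcal G$, the string $z$, the vector $b$, and the predictor's query count. Let $\mathsf P$ be the law of the record when $z=Z$. Let $\widehat{\mathsf P}$ be its law when $\mathcal G$ has the same distribution but each $z_j$ is drawn from $p_j$.

\paragraph{Accuracy of the predictor.}
Write $\mathsf H$ for entropy under $\mathsf P$, and put $\Delta_j=\log2-\mathsf H(Z_j\mid\mathcal G,Z_{<j})\ge0$. Because the order is uniformly random,
\[
\mathsf H(Z_j\mid\mathcal G,Z_{\le a})=\log2-\Delta_{a+1}\qquad(j>a).
\]
Conditioning reduces entropy, so $\Delta_j$ is nondecreasing. The chain rule gives $\sum_j\Delta_j=\E\log(1/\beta)\le L$.

Fix $j$ in the block that follows position $a$, and let $\pi_j$ be the law of $Z_j$ given $(\mathcal G,Z_{\le a})$. Under this conditioning, $p_j$ is independent of $Z_j$. A variable $K\sim\mathrm{Bin}(N,p)$ satisfies $p\,\E[1/(K+1)]\le1/(N+1)$. Jensen's inequality therefore gives
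\[
\E\,\KL(\pi_j\|p_j)\le\log\frac{N+2}{N+1}\le\frac1N.
\]
Given the prefix, the predictor's own sampling has the same law under $\mathsf P$ and $\widehat{\mathsf P}$. In the chain rule for $\KL(\mathsf P\|\widehat{\mathsf P})$, position $j$ thus contributes
\[
\E\log\frac1{p_j(Z_j)}-\mathsf H(Z_j\mid\mathcal G,Z_{<j})\le\Delta_j-\Delta_{a+1}+\frac1{N(j)}.
\]
Within one block,
\[
\sum_{j=a+1}^{a+l}(\Delta_j-\Delta_{a+1})=\sum_{d=1}^{l-1}(l-d)(\Delta_{a+d+1}-\Delta_{a+d}),
\]
and $l-d\le\theta(m-d)$ for $d\ge1$. The total over all blocks is therefore at most
\[
\theta\sum_{j=1}^{n-1}(n-j)(\Delta_{j+1}-\Delta_j)=\theta\sum_{j=1}^n(\Delta_j-\Delta_1)\le\theta L=\eta^2.
\]
With \eqref{eq:sizes}, this gives $\KL(\mathsf P\|\widehat{\mathsf P})\le3\eta^2$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathsf{TV}(\mathsf P,\widehat{\mathsf P})\le2\eta.
\end{equation}

\paragraph{Good records.}
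Pinsker's inequality also shows that the squared mean of $\pi_j$ has expectation at most $2\Delta_{a+1}\le2\Delta_j$. Adding the sampling variance gives
\[
\E_{\mathsf P}\|b\|^2\le\sum_j\Big(2\Delta_j+\frac1{N(j)}\Big)\le4L.
\]
Each rejection trial succeeds with probability equal to the fraction of completions of $Z_{\le a}$ that lie in $B$. Apply Lemma~\ref{lem:reciprocal} to the event $\{Z\in B\}$ and the filtration generated by $(\mathcal G,Z_{\le a})$. It shows that each accepted point takes at most $1/\eps$ expected queries under $\mathsf P$.

Call a record \emph{good} if $z\in B$, $\|b\|^2\le4L/\eta$, and its query count is at most $8nL/(\eps\eta^5)$. By \eqref{eq:sizes} and Markov's inequality, a record with law $\mathsf P$ is good with probability at least $1-2\eta$.

\paragraph{The attack.}
Run two copies of the predictor with independent randomness. The first reads $Z$ and produces $b_j,p_j$. The second reads the string $Z'$ as it is constructed and produces $b_j',p_j'$. At position $j$, set
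\[
Z_j'=-Z_j\quad\text{with probability}\quad\min\Big\{1,\frac{p_j'(-Z_j)}{p_j(Z_j)}\Big\},
\]
and set $Z_j'=Z_j$ otherwise.

Consider an auxiliary experiment in which each $Z_j$ is instead drawn from $p_j$. There, given the past of both copies, $Z_j'$ equals $e\in\{\pm1\}$ with probability
\[
\min\{p_j(-e),p_j'(e)\}+\big(p_j(e)-p_j'(-e)\big)_+=p_j'(e).
\]
So both records have law $\widehat{\mathsf P}$ in the auxiliary experiment.

The first record never depends on the second copy. Hence the second record is generated from the first by the same Markov kernel in both experiments. In the actual experiment the first record has law $\mathsf P$. By \eqref{eq:tv}, the law of the second is within $2\eta$ of $\widehat{\mathsf P}$, and thus within $4\eta$ of $\mathsf P$. Both records are therefore good with probability at least $1-8\eta$. On that event $Y\in A$.

Coordinate $j$ of $X$ can change only if $Z_j'=Z_j$. The conditional probability of this is
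\[
\kappa_j=\frac{((b_j+b_j')Z_j)_+}{1+b_jZ_j}\le2(|b_j|+|b_j'|).
\]
The inequality is immediate when $|b_j|\le1/2$, and otherwise follows from $\kappa_j\le1$. If both records are good, then $\|\kappa\|\le8\sqrt{L/\eta}$. Apply the Azuma--Hoeffding inequality conditionally on the first record, which determines $X$. Outside a further event of probability $\eta$, we obtain
\[
d_w(X,Y)\le\|w(X)\|\Big(8\sqrt{L/\eta}+\sqrt{\tfrac12\log(1/\eta)}\Big)\le9\|w(X)\|\sqrt{L/\eta}.
\]

Finally, drawing $X'$ takes at most $1/(\eps\eta)$ queries with probability at least $1-\eta$. Cap the algorithm at $17nL/(\eps\eta^5)$ queries, and return $X$ if it would exceed the cap. The cap has no effect on the events above, so the total failure probability is at most $10\eta=\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\paragraph{Upper bound.}
Group the coordinates into $n'=\lceil n/g\rceil\le2n/g$ groups of size at most $g$, where $1\le g\le n$. Then $\mu$ is a product measure on the groups. Theorem~\ref{thm:offline}, with unit costs and $\delta=1/3$, changes at most $C_0\sqrt{n'L}$ groups for an absolute constant $C_0\ge1$. This is at most $C_0\sqrt{2ngL}$ coordinates. Choose $g=\lfloor k^2/(2C_0^2nL)\rfloor$, which lies in $[1,n]$ when the constant $C$ in (a) is large enough. The number of changes is then at most $k$. The number of queries is $O(n'L/\eps)=O(n^2L^2/(\eps k^2))$.

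\paragraph{A random hard set.}
Put $\ell=\log(en/k)$. Suppose that an attack succeeds using at most $Q<cn^2/(\eps k^2\ell^2)$ queries. We derive a contradiction for sufficiently small $c$. Since $n\ge1/c$, we may assume that $n$ is large. Define
\[
\lambda=20\eps,\qquad M=\Big\lceil\frac{2000\,c\,n^2}{k^2\ell^2}\Big\rceil\ge100\lambda Q,\qquad\sigma^2=\frac1{2\log(100M)}.
\]
Draw $s$ uniformly from $\{\pm1\}^n$. For every $z\in\{\pm1\}^n$, independently draw $U_z\sim\mathrm{Unif}[0,1]$ and $\xi_z\sim\mathcal N(0,1)$. Let
\[
A=\Big\{z:\ U_z\le\lambda,\quad\frac{\langle s,z\rangle}{\sqrt n}+\sigma\xi_z\ge1,\quad\langle s,z\rangle>0\Big\}.
\]
Given $s$, the membership events are independent. Each has probability at most $\lambda$, and at least $\lambda/2$ when $\langle s,z\rangle\ge\sqrt n$. By the central limit theorem, at least a $0.15$ fraction of the points satisfy this last condition. So $\mu(A)$ has conditional mean at least $1.5\eps$ and conditional variance at most $\lambda2^{-n}$. Chebyshev's inequality gives
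\[
\Prob(\mu(A)<\eps)\le\frac{80}{\eps2^n}\le0.01.
\]
The attack therefore succeeds on this random set with probability at least $0.66$.

\paragraph{Reduction to noisy linear measurements.}
We build a simulator that learns about $s$ only through $M$ adaptive measurements
\[
O_j=\frac{\langle s,z^j\rangle}{\sqrt n}+\sigma\xi_j,\qquad z^j\in\{\pm1\}^n,
\]
with independent standard Gaussian $\xi_j$. The simulator runs the attack and answers repeated queries from memory. At a new query $z$, it draws $U_z$. If $U_z>\lambda$, it answers no. Otherwise it takes a measurement at $z$ and answers yes exactly when the result is at least $1$.

The simulator returns $X$ if it needs more than $M$ measurements or if the attack changes more than $k$ coordinates. Otherwise it returns the attack's output. It takes any unused measurements at a fixed point. Call its output $Y$.

Couple the simulator with the true oracle by using the same random variables at new queries. The true run has at most $\lambda Q$ expected new queries with $U_z\le\lambda$, so it has more than $M$ with probability at most $0.01$. An answer of the simulator can be wrong only if $\sigma\xi_j\ge1$ for some $j\le M$. This has probability at most $Me^{-1/(2\sigma^2)}=0.01$. Hence
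\begin{equation}\label{eq:success}
\Prob(\langle s,Y\rangle>0)\ge0.64.
\end{equation}

\paragraph{Information about one sign.}
Let $\mathcal T$ consist of $X$, the simulator's internal randomness, and the measurements. Let $\Lambda_i$ be the log-likelihood ratio of $\mathcal T$ under $s$ against $s$ with coordinate $i$ flipped. With $V=4M/(n\sigma^2)$, the Gaussian densities give
\[
\Lambda_i=\frac V2+\sqrt V\,\Gamma_i,\qquad\Gamma_i=\frac1{\sqrt M}\sum_{j=1}^Ms_iz_i^j\xi_j.
\]
Each sign $s_iz_i^j$ is determined before $\xi_j$ is drawn, so each $\Gamma_i$ is standard Gaussian. Since the prior is uniform, the conditional mean $m_i=\E[s_i\mid s_{-i},\mathcal T]$ satisfies
\[
|m_i|=\tanh(|\Lambda_i|/2)\le\min\{1,|\Lambda_i|/2\}.
\]

Let $D=\{i:Y_i\ne X_i\}$, so that $|D|\le k$. For $\tau=\sqrt{2\log(n/k)}$,
\[
\E\sum_{i\in D}|\Gamma_i|\le k\tau+\sum_{i=1}^n\E(|\Gamma_i|-\tau)_+\le k\tau+ne^{-\tau^2/2}=k(\tau+1)\le k\sqrt{3\ell}.
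\]
This bound requires no independence between $D$ and the $\Gamma_i$. It follows that
\begin{equation}\label{eq:bias}
\E\sum_{i\in D}|m_i|\le\min\Big\{k,\ \frac{kV}4+\frac k2\sqrt{3V\ell}\Big\}\le2k\sqrt{V\ell}.
\end{equation}

\paragraph{Total progress of the attack.}
Put $S=\sum_{i\in D}Y_is_i$, so that $\langle s,Y\rangle=\langle s,X\rangle+2S$. We bound $S$ through the single-coordinate conditional means, as in Stein's method for concentration \citep{Cha07}. Let $\psi(x)$ be $x/\sqrt k$ clipped to $[-1,1]$. Then $|x|\le x\psi(x)+\sqrt k$.

Given $\mathcal T$, both $D$ and $Y$ are fixed, and $S-Y_is_i$ is a function of $s_{-i}$ for each $i\in D$. Since $\psi$ is $k^{-1/2}$-Lipschitz and bounded by one,
\[
\E[Y_is_i\psi(S)\mid\mathcal T]\le\E[Y_is_i\psi(S-Y_is_i)\mid\mathcal T]+k^{-1/2}\le\E[|m_i|\mid\mathcal T]+k^{-1/2}.
\]
Summing over $i\in D$ and using \eqref{eq:bias} gives
\[
\E|S|\le2k\sqrt{V\ell}+2\sqrt k.
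\]

For $c\le1/2000$ we have $M\le2(n/k)^2$. Thus $\log(100M)\le6\ell$ and $V\le48M\ell/n$. Since $k/n\le c$,
\[
\frac{k^2V\ell}n\le\frac{48Mk^2\ell^2}{n^2}\le48\big(2000c+c^2\log^2(e/c)\big).
\]
The right side tends to zero with $c$. For small enough $c$, we therefore have $\E|S|\le\sqrt n/2000$, and so $\Prob(2S\ge0.1\sqrt n)\le0.01$. The central limit theorem gives $\Prob(\langle s,X\rangle>-0.1\sqrt n)\le0.55$. Together these imply $\Prob(\langle s,Y\rangle>0)\le0.56$, which contradicts \eqref{eq:success}. \qed

\section{Discussion}
\label{sec:discussion}

Talagrand's convex distance inequality can be attained by an efficient black-box attack that is online and ignores the cost rule. For attacks that see the whole sample, the query count $Q$ and the budget $k$ obey $Qk^2=\widetilde\Theta(n^2/\eps)$.

Some finer questions remain open. Our constant in the exponent is weaker than Talagrand's, the two bounds in Theorem~\ref{thm:tradeoff} differ by a factor of order $L^2\log^2(en/k)$, and Theorem~\ref{thm:offline} depends polynomially on $1/\delta$. We do not know whether online attacks require order $n^{3/2}/\eps$ queries. Finally, the lower bound is a worst-case statement about oracle access. A particular learner may admit much cheaper attacks that exploit its structure.

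\end{document}
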